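\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,hyperref}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\cO}{\mathcal O}
\newcommand{\cG}{\mathcal G}
\newcommand{\eps}{\varepsilon}
\newcommand{\la}{\lessapprox}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\dv}{div}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\title{Square-Root Fluctuation Bounds for Lipschitz Learning\\ with Gaussian-Type Weights at the Connectivity Scale}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
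Lipschitz learning extends labels to a point cloud by solving the graph infinity Laplace equation. Near the connectivity threshold, its published error estimates are deduced from estimates for graph distances, and much of the accuracy is lost in this step. We prove that for the random part of the error there is no polynomial loss. For $n$ independent points in $\R^d$, a bandwidth within logarithmic factors of the connectivity scale, Gaussian or similarly regular weights, and arbitrary deterministic Lipschitz labels, the solution is within $n^{-1/(2d)}$ of a deterministic function, up to logarithms and with high probability. This is the exponent of Kesten's bound in first-passage percolation. The proof rests on a sharp $\ell^2$ sensitivity inequality, valid on every finite connected graph, and on a Poincar\'e inequality in terms of relative displacements of nearby points. For uniform samples and two classes of solutions we also control the bias. Up to logarithms, we obtain the convergence rate $n^{-1/(2d)}$ for angle functions in every dimension $d\ge2$, and $n^{-1/7}$ for planar $C^4$ solutions with nonvanishing gradient and curved streamlines.
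\end{abstract}

\tableofcontents

\section{Introduction}

Graph-based semi-supervised learning propagates a few labels through a large data set by solving an equation on a similarity graph. In \emph{Lipschitz learning} \cite{KRSS} this equation is
\begin{equation}\label{eq:LL}
\max_{y}w_{xy}\big(u(y)-u(x)\big)+\min_{y}w_{xy}\big(u(y)-u(x)\big)=0
\quad\text{at all unlabeled vertices }x.
\end{equation}
For points in $\R^d$ one takes $w_{xy}=h^{-1}\eta(|x-y|/h)$, with a kernel $\eta$ and a bandwidth $h$. The continuum counterparts are absolutely minimizing Lipschitz extensions, which solve $\Delta_\infty u:=\langle\nabla u,D^2u\nabla u\rangle=0$. Continuum limits were established in \cite{LG,Cal,RB}, and rates on grids in \cite{Sm}.

Bungert, Calder and Roith \cite{BCR1} obtained rates whenever $h$ is much larger than the resolution of the point cloud, which for $n$ random points is $(\log n/n)^{1/d}$. Their experiments often favored the smallest bandwidth, where these rates degenerate, and they suggested homogenization as an explanation. In \cite{BCR2} they proved the rate $n^{-1/(9d)}$ at that bandwidth, for the Dirichlet problem with the kernel $\eta(t)=t^{-1}1_{[0,1]}(t)$. We omit logarithms throughout this introduction. Graph distances concentrate at the much better rate $h^{1/2}\approx n^{-1/(2d)}$, as in Kesten's theorem \cite{Kes}, and \cite[Remark 2.5]{BCR2} asks how much is lost in passing from distances to solutions.

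The loss arises as follows. On an intermediate scale $\eps$ the graph distance is known up to $(h\eps)^{1/2}$. The method of \cite{BCR1} turns this into a residual $(h\eps)^{1/2}\eps^{-2}$ and applies a maximum principle, as if all residuals had the same sign. Even for a smooth solution with nonvanishing gradient, the resulting bound is
\begin{equation}\label{eq:old}
\min_{\eps>0}\big(\eps+h^{1/2}\eps^{-3/2}\big)\approx h^{1/5}\approx n^{-1/(5d)}.
\end{equation}
Our aim is to capture the cancellation which this argument discards. For Gaussian and similarly regular kernels near the connectivity scale, we prove the following.
\begin{itemize}
\item For arbitrary deterministic Lipschitz labels and $d\ge 2$, the solution fluctuates by at most $n^{-1/(2d)}$ (Theorem~\ref{thm:main}). Nothing is assumed about the continuum solution.
\item For uniform samples, the Dirichlet problem for an angle function converges at the rate $n^{-1/(2d)}$ (Theorem~\ref{thm:angle}).
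\item For uniform samples in the plane, the Dirichlet problem for a $C^4$ solution with $\nabla u\ne0$ and $\nabla|\nabla u|\ne0$ converges at the rate $n^{-1/7}$ (Theorem~\ref{thm:plane}). In this dimension \eqref{eq:old} is $n^{-1/10}$, and the rate of \cite{BCR2} is $n^{-1/18}$.
\end{itemize}

Kesten's argument uses that a distance is a minimum over paths, so that only the edges of one geodesic matter. A value of the solution of \eqref{eq:LL} depends instead on a branching cascade of steepest paths, and it is neither monotone nor convex in the weights. We run this cascade backwards. It then spreads a probability measure on the range of $u$, and the squared influence of each path is paid for by the growth of the mean distance between two independent draws from that measure. The outcome is the inequality
\[
\sum_{e=\{x,y\}}\frac{1}{|u(x)-u(y)|}\Big(\frac{\partial u(x_0)}{\partial\log w_e}\Big)^2\le\frac{\osc g}{4},
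\]
where $g$ denotes the labels and edges with $u(x)=u(y)$ are omitted.

This controls infinitesimal changes only, so it cannot be inserted into the Efron--Stein inequality, which resamples a point. The usual Poincar\'e inequality for independent points is also too weak, by a factor $h^{-2}$. We therefore prove a Poincar\'e inequality in which a displacement of the cloud is charged mainly for its local strain. It combines the Hoeffding decomposition \cite{ES} with Bogovski\u\i's solution of the divergence equation \cite{Gal}. Once solutions concentrate, the reflection symmetries of the law of the sample become approximate symmetries of a single solution, and this yields the convergence rates.

Section~\ref{sec:results} contains the assumptions and results. Section~\ref{sec:discrete} treats deterministic graphs, and Section~\ref{sec:random} functions of a random sample. The main theorems are proved in Section~\ref{sec:convergence}.

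\section{Setting, Assumptions, and Main Results}\label{sec:results}

\subsection{The Discrete Problem}

\begin{assumption}\label{ass:kernel}
The kernel $\eta:[0,\infty)\to[0,1]$ is nonincreasing and Lipschitz, with $\eta(0)=1$. There are $C_\eta,\beta>0$ such that $\eta(t)\le C_\eta e^{-t}$ and
\[
|\eta'|\le C_\eta\,\eta\,(1+|\log\eta|)^\beta\quad\text{almost everywhere on }\{\eta>0\}.
\]
\end{assumption}

Examples are the untruncated Gaussians $\exp(-t^2/(2\sigma^2))$, the exponential kernel $e^{-t}$, and the compactly supported kernel $\exp(-t^2/(1-t^2))1_{[0,1)}(t)$.

\begin{assumption}\label{ass:sample}
The set $\Omega\subset\R^d$, $d\ge2$, is a bounded connected Lipschitz domain. The points $X_1,\dots,X_n$ are independent, with a Lipschitz density $\rho$ on $\Omega$ satisfying $\inf\rho>0$.
\end{assumption}

\begin{assumption}\label{ass:scaling}
For a fixed $k>1$ and a sufficiently large $K$, it holds that $K\log n\le nh^d\le(\log n)^k$.
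\end{assumption}

We write $\Omega_n=\{X_1,\dots,X_n\}$. An event holds \emph{with high probability} if, for any prescribed $A>0$, its probability is at least $1-n^{-A}$ once $K$ and $n$ are large enough. The notation $a\la b$ means $a\le C(\log n)^Cb$. Constants $c,C>0$ may depend on $A,k,K,\Omega,\rho,\eta$ and on other data declared fixed, but not on $n$.

\subsection{Main Results}

\begin{theorem}[Fluctuations]\label{thm:main}
Let Assumptions~\ref{ass:kernel}--\ref{ass:scaling} hold. Let $\cO\subset\overline\Omega$ be finite and nonempty, and let $g:\cO\to\R$ be $1$-Lipschitz. Both are deterministic and may depend on $n$. Let $u_n$ solve \eqref{eq:LL} on the graph with vertices $\Omega_n\cup\cO$, with $u_n=g$ on $\cO$. Then there is a deterministic $C$-Lipschitz function $\bar u_n:\overline\Omega\to\R$ such that, with high probability,
\[
\max_{\Omega_n}|u_n-\bar u_n|\la\sqrt{h(h+\osc g)}\la n^{-\frac1{2d}}.
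\]
The constants do not depend on $\cO$ or $g$.
\end{theorem}

In particular, two independent unlabeled samples give the same prediction up to this error.

The convergence rates concern boundary value problems, as in \cite{BCR2}. Let $D\Subset\Omega$ be open and let $g:\overline\Omega\to\R$ be Lipschitz. The \emph{Dirichlet solution in $D$ with data $g$} solves \eqref{eq:LL} on the graph with vertices $\Omega_n$, the points of $\Omega_n\setminus D$ being labeled by $g$.

Let $(r,\theta,z)$ be cylindrical coordinates around an affine subspace of codimension two. The angle $\theta$ satisfies $\Delta_\infty\theta=0$. A \emph{sector} is a set $\{r_1<r<r_2,\ \theta\in I,\ z\in Z\}$, where $r_1>0$, $I$ is an open interval with $|I|\le\pi$, and $Z\subset\R^{d-2}$ is an open box.

\begin{theorem}[Angle Functions]\label{thm:angle}
Let Assumptions~\ref{ass:kernel}--\ref{ass:scaling} hold with $\rho$ constant. Fix a sector $D\Subset\Omega$ and Lipschitz data $g$ equal to $\theta$ near $\overline D$. With high probability, the Dirichlet solution satisfies
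\[
\max_{\Omega_n\cap D}|u_n-\theta|\la n^{-\frac1{2d}}.
\]
\end{theorem}

\begin{theorem}[Smooth Planar Solutions]\label{thm:plane}
Let Assumptions~\ref{ass:kernel}--\ref{ass:scaling} hold with $\rho$ constant and $d=2$. Fix an open set $D\Subset\Omega$ and a Lipschitz function $u$ on $\overline\Omega$ which, in a neighborhood of $\overline D$, is $C^4$ and satisfies
\[
\Delta_\infty u=0,\qquad\nabla u\ne0,\qquad\nabla|\nabla u|\ne0.
\]
With high probability, the Dirichlet solution in $D$ with data $u$ satisfies
\[
\max_{\Omega_n\cap D}|u_n-u|\la n^{-\frac17}.
\]
\end{theorem}

The last hypothesis says that the streamlines of $u$ have nonzero curvature. The theorem applies, for instance, to Aronsson's function $|x_1|^{4/3}-|x_2|^{4/3}$ away from the coordinate axes.

\subsection{Scope of the Results}

We do not estimate the bias of $\bar u_n$ for general labels, and we do not claim that the exponents are optimal. Assumption~\ref{ass:kernel} also excludes kernels with a jump, among them the constant kernel and the singular kernel of \cite{BCR2}. The comparisons in the introduction are therefore between exponents at the same bandwidth, and our theorems do not contain those of \cite{BCR1,BCR2}.

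\section{Discrete: Sensitivity of Graph Infinity Harmonic Functions}\label{sec:discrete}

\subsection{Steepest Paths}

Consider a finite connected graph with vertex set $\mathcal V$, symmetric edge lengths $\ell_{xy}=1/w_{xy}$, and graph distance $d$. The \emph{slope} of a function $u$ on an edge is $|u(x)-u(y)|/\ell_{xy}$, and $Su(x)$ denotes the largest slope at $x$. We call $u$ \emph{harmonic} at $x$ if \eqref{eq:LL} holds there. For labels $g$ on a nonempty set $\cO$ there is a unique solution, and the maximum of the difference of two solutions is attained on $\cO$ \cite[Section 3]{Cal}.

If $u$ is harmonic at $x$ and $Su(x)>0$, there are both an ascending and a descending edge of slope $Su(x)$ at $x$. Hence we have the \emph{ascent property}: along a path of steepest ascent or descent from $x$ the slopes do not decrease, and the path continues until it reaches a vertex where $u$ is not harmonic.

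The following lemma restricts the usual proof of the comparison principle \cite{LG,AS} to vertices of large slope. We write $\partial A$ for the set of vertices outside $A$ with a neighbor in $A$.

\begin{lemma}\label{lem:causal}
Let $v,w$ be harmonic on $A\subset\mathcal V$, let $\alpha>0$, and put $\Sigma=\{\max(Sv,Sw)\ge\alpha\}$. For each $x_1\in A\cap\Sigma$ there is $x_2\in\partial A\cap\Sigma$ with $(v-w)(x_2)\ge(v-w)(x_1)$.
\end{lemma}

\begin{proof}
Among the maximizers of $v-w$ on $(A\cup\partial A)\cap\Sigma$, choose $x$ with the largest value of $v$. Suppose that $x\in A$. If $Sv(x)\ge Sw(x)$, a steepest ascending edge of $v$ leads to a maximizer in $\Sigma$ with larger $v$. Otherwise a steepest descending edge of $w$ leads to a point of $\Sigma$ with larger $v-w$. Both are impossible, so $x\in\partial A$.
\end{proof}

We also need the following construction of the solution, due to \cite{Laz} for unweighted graphs and proved in \cite[Section 3]{KRSS} for weighted ones. Initially the vertices of $\cO$ are fixed. Consider the paths with fixed endpoints and a nonempty interior of unfixed vertices. Choose one which maximizes the difference of its end values divided by its length, and fix its interior by linear interpolation. Repeating this step produces the solution. A maximizing path of positive slope is simple. If the maximal slope is zero, one may use a path $(y,x,y)$, which copies the value at $y$ to $x$.

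\subsection{The Sensitivity Inequality}

\begin{theorem}\label{thm:sens}
Fix the graph, the labels $g$, and a vertex $x_0$. Let the lengths $\ell_e>0$ be locally Lipschitz functions of a parameter $p\in\R^m$. Then $u(x_0)$ is locally Lipschitz in $p$. For almost every $p$ there are numbers $f_e\in[-1,1]$ such that, with $\tau_e=|u(x)-u(y)|$ for $e=\{x,y\}$,
\begin{equation}\label{eq:sens}
\nabla_pu(x_0)=\sum_ef_e\tau_e\nabla_p\log\ell_e,\qquad
\sum_ef_e^2\tau_e\le\frac{\osc g}4,\qquad
\sum_{e\cap\cO\ne\emptyset}|f_e|\le1.
\end{equation}
\end{theorem}

\begin{proof}
\emph{Step 1: Reduction to one sequence of paths.} Only finitely many sequences of paths can occur in the construction. Interpolating along any one of them defines a smooth function of the lengths. The solution is continuous in the lengths, by boundedness and uniqueness. It is thus a continuous selection of finitely many locally Lipschitz functions of $p$, and so is locally Lipschitz. Two such functions have the same gradient almost everywhere on the set where they agree. It therefore suffices to differentiate the interpolation along a fixed sequence $P_1,\dots,P_M$, at a parameter where the construction produces this sequence. Distinct paths in the sequence share no edge.

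\emph{Step 2: The derivative.} Let $\mu_M=\delta_{x_0}$. Obtain $\mu_{j-1}$ from $\mu_j$ by moving the mass at each interior vertex of $P_j$ to the endpoints, in the proportions used by the interpolation. Then $u(x_0)=\int u\,d\mu_j$ for every $j$, and $\mu_j$ depends only on the lengths in $P_{j+1},\dots,P_M$.

Suppose that $P_j=(z_0,\dots,z_q)$ has positive slope, with $u(z_0)<u(z_q)$, and let $e_l=\{z_{l-1},z_l\}$. Let $t_i$ be the fraction of the length of $P_j$ which lies between $z_0$ and $z_i$. Differentiating $u(z_i)=(1-t_i)u(z_0)+t_iu(z_q)$ gives
\[
\frac{\partial u(x_0)}{\partial\log\ell_{e_l}}=f_{e_l}\tau_{e_l},\qquad
f_{e_l}:=\sum_{i=1}^{q-1}\mu_j(z_i)\big(1_{\{i\ge l\}}-t_i\big).
\]
Set $f_e=0$ on all edges which lie on no path of positive slope. This proves the first formula in \eqref{eq:sens}. The numbers $|f_{e_1}|$ and $|f_{e_q}|$ are the masses sent to $z_0$ and $z_q$. Mass which reaches $\cO$ stays there, and the third assertion follows.

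\emph{Step 3: The quadratic bound.} Define
\[
F_j(t)=\mu_j(\{u>t\}),\qquad Q_j=\int_\R F_j(1-F_j)\,dt,\qquad\Phi_j=F_j-F_{j-1}.
\]
A copying step has $\Phi_j=0$. For a path as in Step 2, the function $\Phi_j$ equals $f_{e_l}$ on $[u(z_{l-1}),u(z_l))$ and vanishes outside these intervals. Hence
\[
\int\Phi_j^2\,dt=\sum_{e\in P_j}f_e^2\tau_e.
\]
We have $\int\Phi_j=0$, since $\int u\,d\mu_j=\int u\,d\mu_{j-1}$. Moreover $f_{e_l}$ is nonincreasing in $l$, so there is $t_*$ with $\Phi_j\ge0$ to its left and $\Phi_j\le0$ to its right. As $F_{j-1}$ is nonincreasing,
\[
\int\Phi_jF_{j-1}=\int\Phi_j\,\big(F_{j-1}-F_{j-1}(t_*)\big)\ge0.
\]
Consequently
\[
Q_{j-1}-Q_j=\int(F_j^2-F_{j-1}^2)=\int\Phi_j^2+2\int\Phi_jF_{j-1}\ge\sum_{e\in P_j}f_e^2\tau_e.
\]
Summing over $j$ gives $\sum_ef_e^2\tau_e\le Q_0\le\frac14\osc g$.
\end{proof}

\begin{remark}
The constant $\frac14$ is attained on a path graph with labeled ends and $x_0$ at its midpoint, where $|f_e|=\frac12$ for all edges.
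\end{remark}

\section{Random: A Poincar\'e Inequality for Point Clouds}\label{sec:random}

\subsection{The Variance Bound}

Fix $r>0$. For a displacement $\xi=(\xi_1,\dots,\xi_n)\in(\R^d)^n$ of the sample and a function $U$ on $\Omega^n$, define
\[
\|\xi\|^2=\max_i|\xi_i|^2+\sum_{i<j:\ |X_i-X_j|\le r}|\xi_i-\xi_j|^2,\qquad
\|\nabla U\|_*=\sup_{\|\xi\|\le1}\sum_i\nabla_iU\cdot\xi_i.
\]
Let $N$ be the largest number of sample points in a closed ball of radius $2r$.

\begin{theorem}\label{thm:poincare}
Let Assumption~\ref{ass:sample} hold, and let $0<r<\frac12$ satisfy $nr^d\ge\log(1/r)$. Every Lipschitz function $U$ on $\Omega^n$ which is invariant under permutations of the points satisfies
\[
\Var U\le Cr^2\,\E\big[N^2\|\nabla U\|_*^2\big],\qquad C=C(\Omega,\rho).
\]
\end{theorem}\begin{proof}
\emph{Step 1: Decomposition.} Let $\E_i$ denote integration over $X_i$, and put $\Pi_i=1-\E_i$. These are commuting orthogonal projections, and $\sum_i\Pi_i$ is invertible on functions of mean zero. Let $G$ be the symmetric mean-zero solution of $\sum_i\Pi_iG=U-\E U$. Then
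\begin{equation}\label{eq:hoeffding}
\Var U=\sum_i\E[U\,\Pi_iG]=\sum_{i,j}\E(\P i_G)_{ij}^2,
\qquad(\P i_G)_{ij}:=\Pi_i\Pi_jG.
\end{equation}
Let $\psi_i$ be $\Pi_iG$, regarded as a random function of its $i$th argument. It is independent of $X_i$ and satisfies $\int\psi_i\rho=0$. By the symmetry of $G$, for $i\ne j$ the function $\psi_j$ is obtained from $\psi_i$ by replacing $X_j$ with $X_i$. Therefore
\begin{equation}\label{eq:swap}
\E\|\psi_i\|^2_{L^2(\rho)}=\E(\Pi_iG)^2,\qquad
\E\|\psi_i-\psi_j\|^2_{L^2(\rho)}=2\,\E(\Pi_i\Pi_jG)^2.
\end{equation}

On a bounded Lipschitz domain there is a bounded linear operator $\mathcal B$ from the mean-zero functions in $L^2(\Omega)$ to $H^1_0(\Omega;\R^d)$ with $\dv\mathcal B\psi=\psi$ \cite[Section III.3]{Gal}. Set $V_i=\rho^{-1}\mathcal B(\rho\psi_i)$, extended by zero, and $\bar V=\frac1n\sum_iV_i$. Integrating by parts in $X_i$ gives
\begin{equation}\label{eq:ibp}
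\Var U=-\E\sum_i\nabla_iU\cdot\xi_i,\qquad\xi_i:=V_i(X_i).
\end{equation}
In a Hilbert space, $\sum_i\|a_i-\bar a\|^2=\frac1{2n}\sum_{i,j}\|a_i-a_j\|^2$. Thus \eqref{eq:hoeffding} and \eqref{eq:swap} imply
\begin{equation}\label{eq:fields}
\sum_i\E\|\nabla V_i\|_2^2+n\,\E\|\nabla\bar V\|_2^2+n\sum_i\E\|\nabla(V_i-\bar V)\|_2^2\le C\Var U.
\end{equation}
So the fields acting on the different points nearly coincide.

\emph{Step 2: Estimate of the displacement.} Let $V^r$ denote the standard mollification of $V\in H^1_0(\Omega)$ at scale $r$. Then
\[
\|V-V^r\|_2\le r\|\nabla V\|_2,\qquad
\|V^r\|_\infty^2\le Cr^{2-d}\log(1/r)\|\nabla V\|_2^2\le Cnr^2\|\nabla V\|_2^2.
\]
The second estimate follows from Cauchy--Schwarz, since $|V^r(x)|\le C\int_\Omega(r+|x-y|)^{1-d}|\nabla V(y)|\,dy$. Write $\xi_i=\bar V^r(X_i)+\zeta_i$, where
\[
\zeta_i=(V_i-V_i^r)(X_i)+(V_i-\bar V)^r(X_i).
\]
Use the independence of $V_i$ and $X_i$ for the first term and the supremum bound for the second. By \eqref{eq:fields} we get $\E\sum_i|\zeta_i|^2\le Cr^2\Var U$.

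If $|X_i-X_j|\le r$, then
\[
|\bar V^r(X_i)-\bar V^r(X_j)|^2\le Cr^{2-d}\int_{B(X_i,2r)}|\nabla\bar V|^2.
\]
Summing over such pairs and using $r^{-d}\le Cn$ yields
\[
\|\xi\|^2\le CN^2\Big(\sum_i|\zeta_i|^2+nr^2\|\nabla\bar V\|_2^2\Big).
\]
Hence $\E[N^{-2}\|\xi\|^2]\le Cr^2\Var U$, and Cauchy--Schwarz in \eqref{eq:ibp} finishes the proof.
\end{proof}

\subsection{Concentration}

From now on Assumptions~\ref{ass:kernel}--\ref{ass:scaling} are in force, $n$ is large, and we take the radius in Theorem~\ref{thm:poincare} to be
\[
H:=3h\log n.
\]
Note that $\eta(t/h)<n^{-2}$ for $t\ge H$. Fix $t_0\in(0,1)$ with $\eta(t_0)\ge\frac12$. Let $\cG$ be the event that $N\le CnH^d$ and that every point of $\overline\Omega$ is within $t_0h/3$ of the sample. By Chernoff's bound and a covering argument, $\cG$ holds with high probability.

\begin{lemma}\label{lem:tail}
Let $U$ be symmetric and Lipschitz, and let $M\ge1$. Suppose that $\sum_i|\nabla_iU|\le n^3$ almost surely, and that $\|\nabla U\|_*\le M$ almost surely on $\cG$. Then, with high probability, the distance from $U$ to its median is $\la Mh$.
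\end{lemma}

\begin{proof}
We use the iteration of Gromov and Milman \cite{GM}. Let $t$ be at least the median, and let $b=C_1nH^{d+1}M$. Apply Theorem~\ref{thm:poincare} to $\min\{1,(U-t)_+/b\}$, whose variance is at least $\frac12\P(U>t+b)$. Off $\cG$ we use $N\le n$ and $\|\nabla U\|_*\le n^3$. For large $C_1$ this gives
\[
\P(U>t+b)\le\tfrac12\P(U>t)+n^8\P(\cG^c).
\]
Iterate $C\log n$ times, and argue in the same way for $-U$.
\end{proof}

\section{Discrete-to-Continuum Convergence}\label{sec:convergence}

\subsection{Geometric Graphs}

Besides the lengths $\ell_{xy}=h/\eta(|x-y|/h)$ we use two modifications:
\[
\tilde\ell_{xy}=\min\{\ell_{xy},hn^2\},\qquad
\ell^\circ_{xy}=\begin{cases}\ell_{xy},&\ell_{xy}<hn^2,\\\infty,&\text{otherwise}.\end{cases}
\]
The graph with lengths $\ell^\circ$ has no edges of Euclidean length greater than $H$. The graph with lengths $\tilde\ell$ is always complete. By Assumption~\ref{ass:kernel}, $\log\tilde\ell_{xy}$ is a Lipschitz function of $x-y$, with
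\begin{equation}\label{eq:loglip}
|\nabla\log\tilde\ell_{xy}|\la h^{-1}1_{\{|x-y|\le H\}}.
\end{equation}

\begin{lemma}\label{lem:geom}
On $\cG$, consider any finite vertex set in $\overline\Omega$ containing $\Omega_n$. Suppose that a nonempty subset carries $1$-Lipschitz labels, and that all unlabeled vertices belong to $\Omega_n$. For each of the three choices of lengths, the graph distance and the solution satisfy
\begin{equation}\label{eq:lip}
c|x-y|\le d(x,y)\le L(|x-y|+h),\qquad|u(x)-u(y)|\le L(|x-y|+h),
\end{equation}
with a constant $L$. The three solutions differ by at most $C/n$.
\end{lemma}

\begin{proof}
Every edge has length at least $c|x-y|$, because $t\eta(t)$ is bounded. Any two points of $\overline\Omega$ are joined by a curve of length at most $C|x-y|$. On $\cG$ this curve can be followed by edges of length at most $2h$. This proves the bounds on $d$. By the ascent property, every edge of positive slope extends to a monotone path between labels whose slopes are at least as large. So all slopes are at most $1/c$, and \eqref{eq:lip} follows.

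Let $A$ be a nonempty set of unlabeled vertices. Among the edges leaving $A$, the largest upward slope of a solution equals its largest downward slope. Indeed, if an edge descends out of $A$, then steepest ascent from its endpoint in $A$ leaves $A$ with at least the same slope, and the converse is symmetric.

Let $u$ be the solution for $\ell$ or $\ell^\circ$, and $\tilde u$ the one for $\tilde\ell$. Let $0\le a<b$ be consecutive values of $\tilde u-u$, and put $A=\{\tilde u-u\ge b\}$. Let $m$ and $\tilde m$ be the largest slopes of $u$ and $\tilde u$ on edges leaving $A$. For $x\in A$ and $y\notin A$ we have
\begin{equation}\label{eq:gap}
\tilde u(x)-\tilde u(y)\ge u(x)-u(y)+(b-a).
\end{equation}
Considering a steepest downward edge of $u$ shows that $m\le\tilde m$. Suppose that $\tilde m>\osc g/(hn^2)$. Then a steepest upward edge of $\tilde u$ has the same length in both graphs, and \eqref{eq:gap} gives $m>\tilde m$, a contradiction. Hence $m\le\tilde m\le C/(hn^2)$.

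Some edge of length at most $2h$ leaves $A$, so \eqref{eq:gap} yields $b-a\le Cn^{-2}$. There are at most $n$ such gaps, whence $\tilde u-u\le C/n$. Now replace $g$ by $-g$.
\end{proof}

\subsection{Fluctuations}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\tilde u$ be the solution for the lengths $\tilde\ell$. For $x\in\overline\Omega$ put
\[
U_x=\min_{y\in\Omega_n}\big(\tilde u(y)+L|x-y|\big).
\]
This is a symmetric function of the sample, and it is $L$-Lipschitz in $x$. On $\cG$ we have $|U_x-u_n(x)|\le Ch$ for all $x\in\Omega_n$, by Lemma~\ref{lem:geom}.

Apply Theorem~\ref{thm:sens} with the positions of the sample points as the parameter. Almost everywhere, $\nabla U_x$ is the gradient of a term attaining the minimum. Set $\xi_y=0$ for $y\in\cO$. By \eqref{eq:loglip},
\[
\Big|\sum_i\nabla_iU_x\cdot\xi_i\Big|\la\max_i|\xi_i|+\frac1h\sum_{e=\{y,z\},\ |y-z|\le H}|f_e|\,\tau_e\,|\xi_y-\xi_z|.
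\]
In every configuration $\tau_e\le C$ and $\sum_e|f_e|\le n^2+1$, so $\sum_i|\nabla_iU_x|\le n^3$.

On $\cG$, the edges in the sum have $\tau_e\le CH$. By \eqref{eq:sens}, those meeting $\cO$ contribute $\la\max_i|\xi_i|$. By Cauchy--Schwarz, the others contribute at most
\[
\frac1h\Big(CH\sum_ef_e^2\tau_e\Big)^{1/2}\|\xi\|\la\Big(\frac{\osc g}h\Big)^{1/2}\|\xi\|.
\]
Let $\bar u_n(x)$ be the smallest median of $U_x$, which is $L$-Lipschitz in $x$. Lemma~\ref{lem:tail} shows that $|U_x-\bar u_n(x)|\la\sqrt{h(h+\osc g)}$ with high probability. A union bound over an $h$-net of $\overline\Omega$ completes the proof.
\end{proof}

In the rest of the paper $\rho$ is constant. By Lemma~\ref{lem:geom} it suffices to prove Theorems~\ref{thm:angle} and~\ref{thm:plane} for the lengths $\ell^\circ$, and Theorem~\ref{thm:main} holds for these lengths as well. We use them from now on.

\subsection{Convergence of Angle Functions}

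Theorem~\ref{thm:angle} is a special case of the following uniform statement.

\begin{proposition}\label{prop:angle}
Fix $r_*>0$. Let $Q\subset\Omega$ be a deterministic sector with angular interval $I$, radii in $[r_*,1/r_*]$, and $\dist(Q,\partial\Omega)\ge r_*$. With high probability, the Dirichlet solution $w$ in $Q$ with data $\theta$ satisfies $|w-\theta|\la\sqrt{h(h+|I|)}$ on $\Omega_n\cap Q$. The constants are uniform in $Q$.
\end{proposition}

\begin{proof}
\emph{Step 1: Concentration.} Only the data within distance $H$ of $Q$ matter. Extend them to a $C$-Lipschitz function $g$ on $\overline\Omega$ with $\osc g\le|I|+CH$. Let $\cO$ be a finite $h$-net of $\{x\in\overline\Omega:\dist(x,Q)>H\}$, and let $u_n$ be the solution with labels $g$ on $\cO$.

Every point of $\Omega\setminus Q$ is within $CH$ of $\cO$. So $|u_n-g|\le CH$ on $\Omega_n\setminus Q$, by \eqref{eq:lip}. No vertex in $Q$ is adjacent to $\cO$, so the comparison principle gives $|u_n-w|\le CH$. By Theorem~\ref{thm:main} there are a deterministic $C$-Lipschitz function $\bar w$ and a number $\sigma$, with $H\le\sigma\la\sqrt{h(h+|I|)}$, such that $|w-\bar w|\le\sigma$ with high probability.

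\emph{Step 2: Reflection.} Let $\theta_I$ be the midpoint of $I$, and let $T$ be the reflection in the hyperplane containing $\{\theta=\theta_I\}$. Apply $T$ to all sample points within distance $H$ of $Q$. This preserves the law of the sample, and the Dirichlet solution in $Q$ for the new sample is $2\theta_I-w\circ T$. Hence, with high probability,
\[
|w(x)-\bar w(x)|\le\sigma\quad\text{and}\quad|2\theta_I-w(x)-\bar w(Tx)|\le\sigma\qquad\text{for all }x\in\Omega_n\cap Q.
\]
It follows that $|w-\theta|\le C\sigma$ wherever $|\theta-\theta_I|\le C_0H$. Here $C_0$ is chosen so that $\theta$ changes by at most $C_0H$ along any edge meeting $Q$.

\emph{Step 3: Bisection.} Steps 1 and 2 apply, with the same $\sigma$, to the Dirichlet solution $w_J$ in the subsector $Q_J$ of any dyadic subinterval $J\subset I$ with $|J|\ge C_0H$. There are polynomially many such $J$, so their conclusions hold simultaneously.

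Let $e_j$ be the maximum of $|w-\theta|$ over the vertices of $Q$ whose angle is within $C_0H$ of a division point created in the first $j$ rounds of bisection, with $e_0=0$. If $|J|=2^{-j}|I|$, every vertex on the graph boundary of $Q_J$ is either such a vertex or lies outside $Q$. By comparison, $|w-w_J|\le e_j$ in $Q_J$. Step 2 then gives $e_{j+1}\le e_j+C\sigma$. After $C\log n$ rounds every vertex of $Q$ is covered.
\end{proof}

\subsection{Convergence of Cones}

We also need the square-root estimate for distances. The passage from concentration to approximate linearity by isotropy follows ideas of \cite{HN,BCR2}.

\begin{proposition}\label{prop:metric}
Fix a nonempty $D'\Subset\Omega$, and let $h^{1/2}\le R\le c$ with $c$ small. There is a deterministic $\mu>0$, bounded above and away from zero, such that with high probability
\[
\big|d(x,y)-\mu|x-y|\big|\la\sqrt{hR}\qquad\text{for all }x,y\in\Omega_n\cap D'\text{ with }|x-y|\le R.
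\]
\end{proposition}

\begin{proof}
Let $\tilde d$ be the distance for the lengths $\tilde\ell$. For $x,y$ in a small fixed neighborhood of $D'$ with $|x-y|\le2R$, put
\[
U_{xy}=\min_{x',y'\in\Omega_n}\big(\tilde d(x',y')+L|x-x'|+L|y-y'|\big).
\]
A minimizing path always has length at most $hn^2$, so $\sum_i|\nabla_iU_{xy}|\le n^3$.

On $\cG$ such a path has length at most $CR$, stays in $B(x,CR)$, and uses only edges of the graph with lengths $\ell^\circ$. By \eqref{eq:lip} each of its edges has length at most $CH$. Thus $\sum_e\ell_e^2\le CHR$ along it, and \eqref{eq:loglip} gives $\|\nabla U_{xy}\|_*\la\sqrt{R/h}$. Also $|U_{xy}-d(x,y)|\le Ch$ on $\cG$ when $x,y$ are vertices.

The law of the sample in a ball contained in $\Omega$ is invariant under isometries between such balls. So, up to $2\P(\cG^c)$ in total variation, the law of $U_{xy}$ depends only on $|x-y|$. Fix $\bar x\in D'$ and a unit vector $e$, and let $m(t)$ be the smallest median of $U_{\bar x,\bar x+te}$. The function $m$ is $L$-Lipschitz. Lemma~\ref{lem:tail} and a union bound over a net give, with high probability,
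\begin{equation}\label{eq:m}
|d(x,y)-m(|x-y|)|\le\sigma
\end{equation}
for all such pairs of vertices, where $H\le\sigma\la\sqrt{hR}$.

Fix one configuration in $\cG$ satisfying \eqref{eq:m}, and let $a,b\ge0$ with $a+b\le R$. The triangle inequality for vertices near three collinear points gives $m(a+b)\le m(a)+m(b)+C\sigma$. For the reverse inequality, take a shortest path between the outer two vertices $x,y$. Let $x'$ be its first vertex with $|x'-x|\ge a-2H$, and $y'$ its last vertex with $|y'-y|\ge b-2H$. Then $x'$ does not come after $y'$, and \eqref{eq:m} yields $m(a+b)\ge m(a)+m(b)-C\sigma$.

Set $\mu=m(R)/R$ and $\chi(t)=m(t)-\mu t$. Then $\chi$ is additive up to $C\sigma$, and $\chi(R)=0$. Thus $|\chi(t)|\le\frac12|\chi(2t)|+C\sigma$ for $t\le R/2$, and $|\chi(t)|\le|\chi(R-t)|+C\sigma$ for $t\le R$. Therefore $\max_{[0,R]}|\chi|\le C\sigma$. The bounds on $\mu$ follow from \eqref{eq:lip}.
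\end{proof}

\subsection{Convergence of Infinity Harmonic Functions in the Plane}

On a box of size $R\times R^2$ aligned with a streamline, $u$ agrees with an angle function up to $O(R^4)$. Balancing this with the error $\sqrt{hR}$ of Proposition~\ref{prop:angle} determines $R$. To make the comparison strict we perturb $u$ by $u^2$, as in \cite{Sm}, and by $|\nabla u|$, which is the infinitesimal form of the max-ball operation of \cite{AS}. This handles three sides of the box, and Lemma~\ref{lem:causal} handles the fourth.

\begin{proof}[Proof of Theorem~\ref{thm:plane}]
Put
\[
R=h^{1/7}(\log n)^q,\qquad\sigma=R^4,\qquad\eps=R^{4/3},\qquad\lambda=\Lambda R^2.
\]
The constant $\Lambda\ge1$ is chosen below. The constants $c,C$ will not depend on it, though the required size of $n$ may. Take $q$ so large that the errors in Proposition~\ref{prop:angle}, for $|I|\le CR$, and in Proposition~\ref{prop:metric} are $o(\sigma)$.

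Fix a small neighborhood $D'$ of $\overline D$ on whose closure the hypotheses hold. Dividing all lengths by $\mu$ does not change any solution. We may therefore assume that
\begin{equation}\label{eq:d}
\big|d(x,x')-|x-x'|\big|\le\sigma\qquad\text{for vertices }x,x'\in D'\text{ with }|x-x'|\le R.
\end{equation}

Let $\varphi=u-\lambda(u^2+|\nabla u|)$, and let $m$ be the maximum of $u_n-\varphi$ on $\Omega_n\cap D'$, attained at $x_0$. We shall derive a contradiction from
\begin{equation}\label{eq:contra}
m>\lambda\Big(1+\sup_{D'}(u^2+|\nabla u|)\Big).
\end{equation}
This gives $u_n-u\le C\lambda\la n^{-1/7}$, and the same argument for $-u$ completes the proof. Under \eqref{eq:contra} we have $u_n-\varphi\le m-\lambda$ at the vertices of $D'\setminus D$. In particular $x_0\in D$.

\emph{Step 1: The osculating angle function.} Choose $\bar x$ within distance $h$ of $x_0$ from a deterministic $h$-net of $\overline D$. At $\bar x$, let $a=|\nabla u|$ and write $\nabla|\nabla u|=a\kappa\nu$, with $\kappa>0$ and $|\nu|=1$. The equation says that $\nu\perp\nabla u(\bar x)$. Take polar coordinates $(r,\theta)$ centered at $\bar x+\nu/\kappa$, with $\theta(\bar x)=0$, and set
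\[
s=\theta/\kappa,\qquad y=1/\kappa-r,\qquad B=\{|s|<2R,\ |y|<R^2\}.
\]
The orientation is chosen so that $a\nabla s=\nabla u$ at $\bar x$. Note that $|\nabla s|=(1-\kappa y)^{-1}$.

Use Cartesian coordinates at $\bar x$ whose first axis points along $\nabla u(\bar x)$. The infinity harmonic functions $u$ and $as$ have the same gradient at $\bar x$. They also have the same derivatives $\partial_{11}=0$ and $\partial_{12}=a\kappa$. Differentiating the equation in the first direction shows that both have $\partial_{111}=-2a\kappa^2$, and that the norms of their gradients both have $\partial_{11}=-a\kappa^2$. In $B$ the two Cartesian coordinates are $O(R)$ and $O(R^2)$. Taylor's theorem therefore gives
\[
u=u(\bar x)+as+O(R^4),\qquad|\nabla u|=a+a\kappa y+O(R^3)\qquad\text{in }B.
\]

Let $a'=a(1-2\lambda u(\bar x))$ and $v=(u_n-m-\varphi(\bar x))/a'$. The function $v$ is harmonic in $D$, and $v(x_0)\ge-C\sigma$. At the vertices of $B$ it satisfies
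\begin{align}
v&\le s-\frac\lambda{a'}(a^2s^2+a\kappa y)+C\sigma\le s+C\Lambda\sigma,\label{eq:upper}\\
v&\le s-c\lambda\qquad\text{outside }D.\label{eq:outside}
\end{align}
Let $w$ be the Dirichlet solution in the sector $B$ with data $s$. By Proposition~\ref{prop:angle} and a union bound over the net, we may assume that $|w-s|\le\sigma$ in $B$. Fix $b\in(0,\frac14)$ with $4\kappa b\le a$ for all $\bar x\in\overline D$, and define
\[
B'=\{|s|<R,\ |y|<bR^2\},\qquad\alpha=1-\tfrac14\kappa bR^2,\qquad\Sigma=\{\max(Sv,Sw)\ge\alpha\}.
\]

\emph{Step 2: A near-contact point in $\Sigma$.} Let $z$ be a vertex within distance $h$ of the point with $(s,y)=(-\eps,0)$. Consider a shortest path from $x_0$ to $z$. Its length is $\eps+O(\sigma)$, because $\eps^3=\sigma$. By \eqref{eq:d}, each of its vertices $p$ satisfies
\[
|x_0-p|+|p-z|\le|x_0-z|+C\sigma,
\]
and so lies within $C\sqrt{\eps\sigma}=C\eps^2$ of the segment $[x_0,z]$. This convex neighborhood of the segment is contained in $B'$, and $|\nabla s|\le1+C\eps^2$ on it. Hence
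\begin{equation}\label{eq:geo}
s(p)\le s(z)+d(p,z)+C\sigma\le-d(x_0,p)+C\sigma.
\end{equation}

Since $\eps R^2\gg\sigma$, we have $w(x_0)-w(z)\ge\eps-C\sigma>\alpha\,d(x_0,z)$. So the path meets $\Sigma$. Let $x_1$ be its first vertex in $\Sigma$. On all preceding edges $v$ has slope less than $\alpha<1$, and \eqref{eq:geo} gives
\[
v(x_1)\ge v(x_0)-d(x_0,x_1)\ge s(x_1)-C\sigma.
\]
By \eqref{eq:outside} and $\lambda\gg\sigma$, the vertex $x_1$ lies in $B'\cap D$.

\emph{Step 3: Three sides of the box.} Apply Lemma~\ref{lem:causal} with $A=\Omega_n\cap B'\cap D$. We obtain a vertex $x_2\in\Sigma\setminus A$, within distance $H$ of $B'$, such that
\begin{equation}\label{eq:contact}
v(x_2)\ge s(x_2)-C\sigma.
\end{equation}
Again $x_2\in D$ by \eqref{eq:outside}, so $x_2\notin B'$. If $|s(x_2)|\ge R$ or $y(x_2)\ge bR^2$, then $a^2s^2+a\kappa y\ge cR^2$ at $x_2$. In that case \eqref{eq:upper} gives $v(x_2)\le s(x_2)-(c\Lambda-C)\sigma$. We now fix $\Lambda$ so large that this contradicts \eqref{eq:contact}. It follows that $|s(x_2)|<R$ and $y(x_2)\le-bR^2$.

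\emph{Step 4: The outer side.} Choose $\psi\in\{v,w\}$ with $S\psi(x_2)\ge\alpha$. In either case $\psi(x_2)\ge s(x_2)-C\sigma$, and $\psi\le s+C\Lambda\sigma$ in $B$. Follow a path of steepest ascent of $\psi$ from $x_2$ up to the first vertex $p$ at which
\[
p\notin D,\qquad\text{or}\qquad|p-x_2|\ge\eps,\qquad\text{or}\qquad|y(p)-y(x_2)|\ge\tfrac14bR^2.
\]
This part of the path lies in $B\cap\{y\le-\frac12bR^2\}$, and $|p-x_2|\le2\eps$. By the ascent property and \eqref{eq:d}, we have $\psi(p)\ge\psi(x_2)+\alpha|p-x_2|-\sigma$.

Write $\delta_s=s(p)-s(x_2)$ and $\delta_y=y(p)-y(x_2)$. Then
\[
|p-x_2|^2=\delta_y^2+4r(p)r(x_2)\sin^2(\kappa\delta_s/2)
\ge\delta_y^2+\big(1+\tfrac12\kappa bR^2\big)^2(1-C\eps^2)\,\delta_s^2.
\]
Since $\eps^2\ll R^2$, the choice of $\alpha$ gives $\alpha^2|p-x_2|^2-\delta_s^2\ge c(\delta_y^2+R^2\delta_s^2)$. Therefore
\[
\psi(p)-s(p)\ge\alpha|p-x_2|-|\delta_s|-C\sigma\ge c\,\frac{\delta_y^2+R^2\delta_s^2}{|p-x_2|}-C\sigma.
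\]

If $\psi=w$, we omit the stopping condition $p\notin D$, as $w$ is harmonic in all of $B$. If $\psi=v$, the last inequality and \eqref{eq:outside} show that $p\in D$. In both cases, then, $|p-x_2|\ge\eps$ or $|\delta_y|\ge\frac14bR^2$. Using $|p-x_2|^2\le C(\delta_s^2+\delta_y^2)$, we obtain
\[
\psi(p)-s(p)\ge c\min\{R^2\eps,\ R^4/\eps\}-C\sigma=cR^{10/3}-CR^4.
\]
For large $n$ this contradicts $\psi(p)-s(p)\le C\Lambda R^4$. Hence \eqref{eq:contra} is false.
\end{proof}

\end{document}
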